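\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Ap}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\tGa}{\tilde{\boldsymbol{\Gamma}}}
\newcommand{\tS}{\tilde{\boldsymbol{S}}}
\newcommand{\hR}{\hat{\boldsymbol{R}}}
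\newcommand{\hla}{\hat{\lambda}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Extreme Sample Correlation Eigenvalues of High-dimensional Random Walks: A Short Proof of the CLT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the joint central limit theorem (CLT) of Liu and Wang for the largest eigenvalues of the sample correlation matrix of a high-dimensional Gaussian random walk. We first write this matrix, divided by the dimension, as an average of rank-one projections that is close to a fixed diagonal operator. A deterministic inequality then replaces each eigenvalue by a diagonal entry, with a quadratic error. Finally, we prove the CLT for the diagonal entries directly. The argument does not need the $m$-dependence, the diagonal lag coefficients or the proportional growth assumed in the original theorem, and it shows that the nondegeneracy hypothesis of that theorem always holds.
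\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Variables recorded in different units are usually standardized before their principal components are computed, so the eigenvalues used in practice are often those of a sample correlation matrix. For example, \cite{FGZ} used them to estimate the number of factors, and \cite{MJMY} found their fluctuations in spiked models with independent observations.

Integrated data behave differently. Onatski and Wang \cite{OW} showed that a few principal components absorb almost all the variation of such data, even when there are no factors. For an $n$-dimensional random walk observed at $T$ times, Liu and Wang \cite[Theorem 2.1]{LW} proved a joint CLT for the $K$ largest eigenvalues of the sample correlation matrix, and built a unit root test on it. Their proof occupies about thirty pages \cite[Appendix C]{LW}. It estimates covariances between Fourier coefficients of the noise, removes this dependence, equalizes the variances, localizes the eigenvectors by induction, and applies the CLT of \cite{Janson} for $m$-dependent arrays. Their recent paper \cite{LW2} treats vector autoregressions with non-Gaussian, serially independent noise. It also localizes the eigenvectors coordinate by coordinate \cite[\S2.2]{LW2}, and its Gaussian limits are stated for banded or Toeplitz cross-sectional covariances \cite[Remark 2.2]{LW2}.

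This article makes two contributions.
\begin{enumerate}
\item We prove \cite[Theorem 2.1]{LW} in full from three classical facts: Weyl's inequality, the orthogonality of Hermite polynomials and the Gaussian covariance identity.
\item The same proof gives a stronger theorem. It needs no sparsity, it allows any growth with $\sqrt n\log T=\mathrm{o}(T)$, and it provides a finite-sample bound on the linearization error.
\end{enumerate}
The problem has four difficulties, which we handle as follows.
\begin{enumerate}
\item \textit{Standardization.} Each standardized series contributes a rank-one projection. Two elementary inequalities compare such projections, and no ratio of quadratic forms has to be differentiated.
\item \textit{Growing dimension.} Near a diagonal operator with distinct eigenvalues, the $k$-th eigenvalue and the $k$-th diagonal entry differ by at most a constant times the \emph{square} of the perturbation (Lemma \ref{lem:pert}). This bound is deterministic and free of the dimension. It replaces the induction over eigenvectors.
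\item \textit{Temporal dependence.} We couple each series with its limit by summation by parts (Lemma \ref{lem:couple}). The error is $\mathrm{O}(T^{-1/2})$ in norm, which is as large as the fluctuations under study when $n$ and $T$ are proportional. But the norm enters only through its square, and the error in a diagonal entry is $\mathrm{O}(T^{-1}\log T)$. Hence no covariance between different frequencies is ever estimated.
\item \textit{Cross-sectional dependence.} The entries of a projection are even functions of the series. One Hermite expansion therefore gives all the variance bounds, upper and lower (Lemma \ref{lem:var}). It also reduces the CLT to smooth summands (Lemma \ref{lem:clt}).
\end{enumerate}

The individual tools are known; our contribution is their combination, above all that of items 2 and 3. The sine and cosine bases are those of \cite{OW,LW}, and the coupling is a coordinatewise form of the Beveridge--Nelson approximation \cite{PS}. An average of rank-one projections is called a spatial sign covariance operator in robust statistics \cite{BRS}, where the ordering of its population eigenvalues is well known \cite{DTV}. Perturbation around a population operator is the classical route to CLTs for principal components \cite{DPR}, and Lemma \ref{lem:pert} is a standard type of estimate. Hermite expansion followed by $L^2$ approximation is the scheme of Breuer and Major \cite{BM}; see \cite{BS} for nonstationary arrays. For smooth summands we use Chatterjee's argument for the second order Poincar\'e inequality \cite{Cha}, written with characteristic functions as in \cite{Tik}.

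Section \ref{sec:main} states the results, outlines the argument and checks that the theorem of Liu and Wang is a special case. Appendix \ref{sec:basic} records the three classical facts, and Appendix \ref{sec:proofs} contains all the proofs.

We use the following notation.
\begin{enumerate}
\item $|x|$ is the Euclidean or $\ell^2$ norm of a vector, and $\|Y\|_p=(\E|Y|^p)^{1/p}$ for a random variable $Y$.
\item $\|\bA\|$, $\bA'$ and $\lambda_k(\bA)$ are the operator norm, the transpose and the $k$-th largest eigenvalue of $\bA$. The positive semidefinite order is written $\preceq$.
\item $P(x)=xx'/|x|^2$ is the orthogonal projection onto the line spanned by $x\ne0$.
\item $\gamma$ is the law of an i.i.d.\ $\cN(0,1)$ sequence $x=(x_1,x_2,\dots)$. A function $f$ is \emph{even} if $f(-x)=f(x)$.
\item $C$ is a constant that may change from line to line. It depends only on the constant $\kappa$ below and on any subscripts shown.
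\end{enumerate}

\section{CLT for the largest sample correlation eigenvalues of high-dimensional random walks}\label{sec:main}
Consider the $n$-dimensional random walk, with arbitrary $X_0$,
\begin{equation}\label{eq:model}
X_t=X_{t-1}+e_t,\qquad e_t=\bGa\sum_{l=0}^\infty\Psi_l\varepsilon_{t-l},\qquad\varepsilon_t\overset{i.i.d.}{\sim}\cN(\boldsymbol0,\bI_n).
\end{equation}
Here $\bGa$ and the $\Psi_l$ are real $n\times n$ matrices, and $\Psi(1)=\sum_l\Psi_l$ converges. Let $s_1^2,\dots,s_n^2$ be the diagonal entries of the long-run covariance matrix $\bGa\Psi(1)\Psi(1)'\bGa'$.

\begin{Ap}\label{ap:coef}
All $s_j$ are positive, and there is a constant $\kappa$, independent of $n$, such that
\[
\sum_{l=0}^\infty(1+l)\|\bGa\Psi_l\|\le\kappa\min_{1\le j\le n}s_j .
\]
\end{Ap}

The long-run correlation matrix
\[
\tGa=[\rho_{i,j}]:=\diag(s_1,\dots,s_n)^{-1}\,\bGa\Psi(1)\Psi(1)'\bGa'\,\diag(s_1,\dots,s_n)^{-1}
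\]
then satisfies $\|\tGa\|\le\kappa^2$. For the CLT we also need the sample to be long enough.

\begin{Ap}\label{ap:dim}
The sample size $T=T(n)\ge2$ satisfies $\sqrt n\,T^{-1}\log T\to0$ as $n\to\infty$.
\end{Ap}

Put $\bX=[X_1,\dots,X_T]$ and $\bM=\bI_T-\boldsymbol1\boldsymbol1'/T$. As in \cite{LW}, we study the eigenvalues $\hla_1\ge\hla_2\ge\cdots$ of
\[
\hR=\bM\bX'\diag(\bX\bM\bX')^{-1}\bX\bM,
\]
whose nonzero eigenvalues are those of the $n\times n$ sample correlation matrix. The inverse exists almost surely. Indeed, $s_j>0$ forces the $j$-th row of some $\bGa\Psi_l$ to be nonzero, so the $j$-th entry of $X_2-X_1$ is a nondegenerate Gaussian variable.

\subsection{Linear approximation and the limit in probability}
For $k,l\ge1$, define $\gamma$-almost everywhere
\begin{equation}\label{eq:f}
f_{k,l}(x)=\frac{(kl)^{-1}x_kx_l}{\sum_{t=1}^\infty t^{-2}x_t^2},\qquad\text{and put}\qquad\mu_k=\int f_{k,k}\,d\gamma .
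\end{equation}
Let $\bZ=[z_{j,t}]_{j\le n,\,t\ge1}$ be an array with i.i.d.\ $\cN(\boldsymbol0,\tGa)$ columns. Each of its rows $z_j=(z_{j,t})_{t\ge1}$ has law $\gamma$.

\begin{pro}\label{pro:lin}
Under Assumption \ref{ap:coef}, for every $n\ge1$ and $T\ge2$ there is a coupling of $\bX$ and $\bZ$ such that
\[
\E\Bigg|\frac{\hla_k}{n}-\frac1n\sum_{j=1}^nf_{k,k}(z_j)\Bigg|\le C_k\left(\frac1n+\frac{\log T}{T}\right),\qquad1\le k<T.
\]
Moreover, for fixed $k$, $\hla_k/n\to\mu_k$ in probability as $n,T\to\infty$ at any relative rate.
\end{pro}

The proof is in \S\ref{sec:lin}.

\subsubsection*{Outline of the proof of Proposition \ref{pro:lin}}
In the cosine basis, the $j$-th demeaned series is a multiple of a vector $y_j$ whose coordinates are within $\mathrm{O}(1/T)$ of those of $g_j=(z_{j,k}/k)_{k\ge1}$. We compare three operators on $\ell^2$:
\begin{equation}\label{eq:S}
\bS=\frac1n\sum_{j=1}^nP(y_j),\qquad\tS=\frac1n\sum_{j=1}^nP(g_j),\qquad\bLa=\diag(\mu_1,\mu_2,\dots).
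\end{equation}
The first has the nonzero eigenvalues of $\hR/n$. The second has entries $\tilde S_{k,l}=n^{-1}\sum_jf_{k,l}(z_j)$, and the third is the mean of the second. We show that
\[
|\lambda_k(\bS)-\tilde S_{k,k}|\le C_k\|\bS-\bLa\|^2+|S_{k,k}-\tilde S_{k,k}|,
\]
and that the two terms on the right have means $\mathrm{O}(n^{-1}+T^{-1})$ and $\mathrm{O}(T^{-1}\log T)$.

\subsection{Joint CLT for the extreme eigenvalues}
Fix $K\ge1$. Define the $K\times K$ matrices $\bA_n=[A_{k,l}]$ and $\bSig=[\Sigma_{k,l}]$ by
\[
A_{k,l}=\frac1n\Cov\Bigg(\sum_{j=1}^nf_{k,k}(z_j),\ \sum_{j=1}^nf_{l,l}(z_j)\Bigg),\qquad\Sigma_{k,l}=\Cov_\gamma(f_{k,k},f_{l,l}).
\]
Note that $\bSig$ depends only on $K$.

\begin{thm}\label{thm:main}
Under Assumptions \ref{ap:coef} and \ref{ap:dim}, the matrix $\bSig$ is positive definite, $\bSig\preceq\bA_n\preceq\kappa^2\bSig$, and
\[
\sqrt n\,\bA_n^{-1/2}\Bigg(\frac{\hla_1}{n}-\mu_1,\dots,\frac{\hla_K}{n}-\mu_K\Bigg)'\overset{d}{\longrightarrow}\cN(\boldsymbol0,\bI_K).
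\]
In addition, for $1\le k\le K$,
\[
\sqrt{\frac{n}{A_{k,k}}}\Bigg(\frac{\hla_k}{n}-\mu_k\Bigg)\overset{d}{\longrightarrow}\cN(0,1).
\]
\end{thm}

The proof is in \S\ref{sec:clt}.

\begin{remark}
\begin{itemize}
\item[a.] Theorem \ref{thm:main} contains \cite[Theorem 2.1]{LW}. In that paper, $f_{k,l}(z_j)$, $\mu_k$ and $A_{k,k}$ are written $\widehat M_{j;k,l}(1)$, $\E[\mathcal M_{k,k}(1)]$ and $\mathfrak m_{k,k}^2(1)$. Its hypotheses are, for positive constants $b,B,m_0,M_0,c$:
\begin{itemize}
\item[(i)] the $\Psi_l$ are diagonal, $\sum_l(1+l)^2\|\Psi_l\|\le B$, and the diagonal entries of $\sum_l\Psi_le^{\ii lx}$ have modulus at least $b$ for all real $x$;
\item[(ii)] the eigenvalues of $\bGa\bGa'$ lie in $[m_0,M_0]$;
\item[(iii)] $n/T\to c$;
\item[(iv)] rows of $\bGa$ more than $m=\mathrm{o}(\sqrt n)$ apart have disjoint supports;
\item[(v)] for the joint statement, $\liminf_n\lambda_{\min}(\bA_n)>0$.
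\end{itemize}
By (i) at $x=0$ and (ii), $s_j^2=\sum_i\Gamma_{j,i}^2\Psi(1)_{i,i}^2\ge b^2m_0$. So Assumption \ref{ap:coef} holds with $\kappa=(B/b)\sqrt{M_0/m_0}$. Assumption \ref{ap:dim} follows from (iii). Conditions (iv) and (v) are not needed.
\item[b.] Likewise, Proposition \ref{pro:lin} contains \cite[Proposition 2.1]{LW}. The separate results of \cite{LW,LW2} on non-Gaussian noise and on general autoregressions are not treated here.
\end{itemize}
\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Basic tools}\label{sec:basic}
We rely on the following classical facts.
\begin{itemize}
\item \textit{Weyl's inequality.} If $\bS$ and $\bLa$ are compact positive semidefinite operators on $\ell^2$, then $|\lambda_k(\bS)-\lambda_k(\bLa)|\le\|\bS-\bLa\|$. This is immediate from the min-max principle.

\item \textit{Hermite polynomials} \cite[\S1.1]{Nua}. Let $H_q$ be the orthonormal Hermite polynomials for $\cN(0,1)$. If $U,V$ are jointly Gaussian $\cN(0,1)$ variables with correlation $\rho$, then
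\begin{equation}\label{eq:herm}
\E[H_p(U)H_q(V)]=1_{p=q}\,\rho^q .
\end{equation}
The products $H_\alpha(x)=\prod_tH_{\alpha_t}(x_t)$, over multi-indices of finite degree $\deg\alpha=\sum_t\alpha_t$, form an orthonormal basis of $L^2(\gamma)$. They satisfy $H_\alpha(-x)=(-1)^{\deg\alpha}H_\alpha(x)$.

\item \textit{Gaussian covariance identity} \cite[\S1]{BGH}. Let $\xi,\tilde\xi$ be independent $\cN(\boldsymbol0,\bI_N)$ vectors and put $\xi_r=r\xi+\sqrt{1-r^2}\,\tilde\xi$. For smooth $F,G:\R^N\to\R$ with bounded gradients,
\begin{equation}\label{eq:cov}
\Cov\big(G(\xi),F(\xi)\big)=\int_0^1\E\langle\nabla G(\xi),\nabla F(\xi_r)\rangle\,dr .
\end{equation}
One obtains it by differentiating $\E[G(\xi)F(\xi_r)]$ in $r$ and integrating by parts. Taking $G=F$ gives
\begin{equation}\label{eq:poinc}
\Var F(\xi)\le\sup|\nabla F|^2 .
\end{equation}
\end{itemize}

\section{Proof of the CLT for the largest sample correlation eigenvalues}\label{sec:proofs}
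Assumption \ref{ap:coef} is in force throughout this appendix.

\subsection{Preliminary lemmas}

\subsubsection{Coupling with the limit}
Recall that $g_{j,k}=z_{j,k}/k$, so that $g_j\in\ell^2\setminus\{0\}$ almost surely.

\begin{lem}\label{lem:couple}
One can construct $\bZ$ and finitely supported vectors $y_1,\dots,y_n\in\ell^2$, jointly with $\bX$, so that $\hla_k/n=\lambda_k(\bS)$ for $k<T$, with $\bS$ as in \eqref{eq:S}, and
\begin{equation}\label{eq:couple}
\|y_{j,k}-g_{j,k}\|_4\le\frac{C}{\max(k,T)}\qquad\text{for all }j\le n\text{ and }k\ge1 .
\end{equation}
\end{lem}

\begin{proof}
For $1\le k<T$ and $1\le t\le T$, put $\sigma_k=[2\sin(\pi k/(2T))]^{-1}$ and
\[
v_{k,t}=\sqrt{\frac2T}\sin\frac{\pi k(t-1)}{T},\qquad w_{k,t}=-\sqrt{\frac2T}\cos\frac{\pi k(2t-1)}{2T}.
\]
These are the discrete sine and cosine bases: the $v_k$ are orthonormal, and the $w_k$ form an orthonormal basis of $\boldsymbol1^\perp\subset\R^T$. Set $v_{k,t}=w_{k,t}=0$ for all other integers $t$. Since the sine above vanishes at $t=1$ and $t=T+1$, the formula for a difference of sines gives
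\begin{equation}\label{eq:diff}
w_{k,t}=\sigma_k(v_{k,t}-v_{k,t+1})\qquad\text{for every }t\in\mathbb Z .
\end{equation}
Summation by parts and \eqref{eq:model} now yield
\[
\bX w_k=\sigma_k\sum_tv_{k,t}e_t=\sigma_k\sum_{l=0}^\infty\bGa\Psi_l\,\eta_{k,l},\qquad\text{where}\quad\eta_{k,l}=\sum_{t\in\mathbb Z}v_{k,t+l}\,\varepsilon_t .
\]
For $k<T$, define
\[
y_{j,k}=\frac{\pi}{Ts_j}(\bX w_k)_j,\qquad z_{j,k}=\frac1{s_j}\big(\bGa\Psi(1)\eta_{k,0}\big)_j .
\]
The vectors $\eta_{1,0},\dots,\eta_{T-1,0}$ are i.i.d.\ $\cN(\boldsymbol0,\bI_n)$, so these $T-1$ columns of $\bZ$ are i.i.d.\ $\cN(\boldsymbol0,\tGa)$. For $k\ge T$, draw the columns of $\bZ$ independently and set $y_{j,k}=0$.

We have $\hR=\sum_jP(x_j)$, where $x_j\in\boldsymbol1^\perp$ is the $j$-th column of $\bM\bX'$. The coordinates of $x_j$ in the basis $(w_k)$ are $(\bX w_k)_j$, and $P$ is invariant under scaling. Hence $\hla_k/n=\lambda_k(\bS)$.

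For $k\ge T$, \eqref{eq:couple} holds because $\|g_{j,k}\|_4=3^{1/4}/k$. For $k<T$, write
\[
y_{j,k}-g_{j,k}=\frac{\pi}{Ts_j}\sum_{l=1}^\infty\big(\bGa\Psi_l\,\sigma_k(\eta_{k,l}-\eta_{k,0})\big)_j+\Big(\frac{\pi\sigma_k}{T}-\frac1k\Big)z_{j,k}.
\]
By \eqref{eq:diff}, $\sigma_k(\eta_{k,l}-\eta_{k,l+1})=\sum_tw_{k,t+l}\varepsilon_t\sim\cN(\boldsymbol0,\bI_n)$. Thus $\sigma_k(\eta_{k,l}-\eta_{k,0})$ is a sum of $l$ standard Gaussian vectors. By the triangle inequality, the first term has $L^4$ norm at most
\[
\frac{3^{1/4}\pi}{Ts_j}\sum_{l=1}^\infty l\,\|\bGa\Psi_l\|\le\frac{3^{1/4}\pi\kappa}{T}.
\]
The coefficient in the second term equals $\frac{\pi}{2T}\big(\frac1{\sin x}-\frac1x\big)$ with $x=\frac{\pi k}{2T}$, and $\frac1{\sin x}-\frac1x$ is bounded on $(0,\pi/2]$.
\end{proof}

\subsubsection{Eigenvalues and diagonal entries}
\begin{lem}\label{lem:pert}
We have $\E\tS=\bLa$ entrywise, and $\delta_k:=\inf_{l\ne k}|\mu_l-\mu_k|>0$ for every $k$. Every positive semidefinite operator $\bS$ of finite rank on $\ell^2$ satisfies
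\[
|\lambda_k(\bS)-S_{k,k}|\le\frac{6}{\delta_k}\|\bS-\bLa\|^2 .
\]
\end{lem}

\begin{proof}
For $k\ne l$, the function $f_{k,l}$ is odd in $x_k$, so $\E\tS=\bLa$. Let $k<l$ and $Q=\sum_{t\ne k,l}t^{-2}x_t^2$. Exchanging $x_k$ and $x_l$ in the integral that defines $\mu_l$ gives
\[
\mu_l=\int\frac{x_k^2\,d\gamma}{x_k^2+(l/k)^2x_l^2+l^2Q}<\int\frac{x_k^2\,d\gamma}{x_k^2+(k/l)^2x_l^2+k^2Q}=\mu_k .
\]
So the $\mu_k$ decrease strictly, and $\delta_k>0$. They sum to $1$, so $\bLa$ is compact and $\lambda_k(\bLa)=\mu_k$.

Put $\omega=\|\bS-\bLa\|$ and $\lambda=\lambda_k(\bS)$. Weyl's inequality gives $|\lambda-\mu_k|\le\omega$, and hence $|\lambda-S_{k,k}|\le2\omega$. Choose a unit vector $u$ with $\bS u=\lambda u$, and let $u^\perp$ be $u$ with its $k$-th coordinate set to zero. Then
\[
\delta_k|u^\perp|\le|(\bLa-\mu_k)u|=|(\bLa-\bS)u+(\lambda-\mu_k)u|\le2\omega .
\]
Since $(\bLa u^\perp)_k=0$, the $k$-th coordinate of $\bS u=\lambda u$ reads $(\lambda-S_{k,k})u_k=((\bS-\bLa)u^\perp)_k$. Using $1\le|u_k|+|u^\perp|$, we conclude that
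\[
|\lambda-S_{k,k}|\le|\lambda-S_{k,k}|\,|u_k|+|\lambda-S_{k,k}|\,|u^\perp|\le3\omega|u^\perp|\le\frac{6\omega^2}{\delta_k}.\qedhere
\]
\end{proof}

\subsubsection{Variance estimation}
For real $f\in L^2(\gamma)$, put
\[
W_n(f)=\frac1{\sqrt n}\sum_{j=1}^n\Big(f(z_j)-\int f\,d\gamma\Big).
\]

\begin{lem}\label{lem:var}
If $f\in L^2(\gamma)$ is even, then $\Var_\gamma f\le\|W_n(f)\|_2^2\le\kappa^2\Var_\gamma f$.
\end{lem}

\begin{proof}
Expand $f-\int f\,d\gamma=\sum_\alpha c_\alpha H_\alpha$. Only even degrees $q\ge2$ occur, and $\sum_\alpha c_\alpha^2=\Var_\gamma f$. The columns of $\bZ$ are independent, so \eqref{eq:herm} gives
\[
\|W_n(f)\|_2^2=\sum_\alpha c_\alpha^2\cdot\frac1n\sum_{i,j=1}^n\rho_{i,j}^{\deg\alpha}.
\]
Since $\rho_{j,j}=1$ and $|\rho_{i,j}|\le1$, every even $q\ge2$ satisfies
\[
n\le\sum_{i,j}\rho_{i,j}^q\le\tr(\tGa^2)\le\|\tGa\|\tr\tGa\le\kappa^2n .\qedhere
\]
\end{proof}

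\subsection{Proof of Proposition \ref{pro:lin}}\label{sec:lin}
Any two nonzero vectors $y,g\in\ell^2$ satisfy
\begin{equation}\label{eq:proj}
\|P(y)-P(g)\|^2\le\frac{\sum_t(y_t-g_t)^2}{|g|^2},\qquad|P(y)_{k,k}-P(g)_{k,k}|\le\frac{\sum_t|y_t^2-g_t^2|}{|g|^2}.
\end{equation}
For the first inequality, let $\vartheta$ be the angle between the lines $\R y$ and $\R g$. Then $\|P(y)-P(g)\|=\sin\vartheta$, while $|g|\sin\vartheta$ is the distance from $g$ to $\R y$, which is at most $|y-g|$. The second follows from $0\le P(y)_{k,k}\le1$ and the identity
\[
|g|^2\big(P(y)_{k,k}-P(g)_{k,k}\big)=\sum_t\big(1_{t=k}-P(y)_{k,k}\big)(y_t^2-g_t^2).
\]

Now use the coupling of Lemma \ref{lem:couple}. We have $25|g_j|^2\ge\sum_{t\le5}z_{j,t}^2\sim\chi_5^2$ and $\E[(\chi_5^2)^{-2}]=1/3$, so $\||g_j|^{-2}\|_2\le C$. Also, \eqref{eq:couple} gives $\|y_{j,t}+g_{j,t}\|_4\le C/t$. Average \eqref{eq:proj} over $j$, using the convexity of $\|\cdot\|^2$, and apply H\"older's inequality with exponents $(2,4,4)$ to each term. By \eqref{eq:couple},
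\begin{align}
\E\|\bS-\tS\|^2&\le C\sum_{t=1}^\infty\frac1{\max(t,T)^2}\le\frac CT,\label{eq:e1}\\
\E|S_{k,k}-\tilde S_{k,k}|&\le C\sum_{t=1}^\infty\frac1{t\max(t,T)}\le\frac{C\log T}{T}.\label{eq:e2}
\end{align}
Next, the $(k,l)$ entry of $\tS-\bLa$ is $n^{-1/2}W_n(f_{k,l})$. Each $f_{k,l}$ is even, and $\sum_{k,l}f_{k,l}^2=1$. The operator norm is at most the Hilbert--Schmidt norm, so Lemma \ref{lem:var} gives
\begin{equation}\label{eq:e3}
\E\|\tS-\bLa\|^2\le\frac1n\sum_{k,l}\|W_n(f_{k,l})\|_2^2\le\frac{\kappa^2}{n}\sum_{k,l}\int f_{k,l}^2\,d\gamma=\frac{\kappa^2}{n}.
\end{equation}
Finally, by Lemma \ref{lem:pert},
\[
\bigg|\frac{\hla_k}{n}-\tilde S_{k,k}\bigg|\le|S_{k,k}-\tilde S_{k,k}|+\frac{12}{\delta_k}\Big(\|\bS-\tS\|^2+\|\tS-\bLa\|^2\Big).
\]
Taking expectations and inserting \eqref{eq:e1}--\eqref{eq:e3} proves the stated bound. The convergence in probability follows because $\E(\tilde S_{k,k}-\mu_k)^2\le\kappa^2/n$ by \eqref{eq:e3}. \qed

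\subsection{Joint CLT}\label{sec:clt}

\subsubsection{Preliminary CLT}
\begin{lem}\label{lem:clt}
For every even $f\in L^2(\gamma)$,
\[
\Delta_n(f):=\E e^{\ii W_n(f)}-e^{-\|W_n(f)\|_2^2/2}\longrightarrow0\qquad\text{as }n\to\infty .
\]
\end{lem}

\begin{proof}
The functions $e^{\ii x}$ and $e^{-x^2/2}$ are $1$-Lipschitz. So for even $h\in L^2(\gamma)$, Lemma \ref{lem:var} gives
\[
|\Delta_n(f)-\Delta_n(h)|\le2\|W_n(f-h)\|_2\le2\kappa\|f-h\|_{L^2(\gamma)}\qquad\text{for all }n .
\]
Smooth compactly supported functions of finitely many coordinates are dense in $L^2(\gamma)$, and taking the even part of such a function does not increase its distance to $f$. We may therefore assume that $f$ is a $C_c^\infty$ function of $x_1,\dots,x_d$.

The first $d$ columns of $\bZ$ have the law of $\tGa^{1/2}\xi$, where $\xi\in\R^{n\times d}$ has i.i.d.\ $\cN(0,1)$ entries. Thus we may write $W_n(f)=F(\xi)$. As a function of those columns, $W_n(f)$ has a gradient of norm at most $\sup|\nabla f|$ and a block diagonal Hessian of norm at most $n^{-1/2}\sup\|\nabla^2f\|$. Since $\|\tGa^{1/2}\|\le\kappa$, it follows that
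\[
|\nabla F|\le C_f,\qquad\|\nabla^2F\|\le C_fn^{-1/2}.
\]
In the notation of \eqref{eq:cov}, put
\[
\tau=\int_0^1\langle\nabla F(\xi),\nabla F(\xi_r)\rangle\,dr,\qquad\nu=\|W_n(f)\|_2^2,\qquad\phi(\theta)=\E e^{\ii\theta F(\xi)} .
\]
By \eqref{eq:cov}, $\E\tau=\nu$. As a function of $(\xi,\tilde\xi)$, $\tau$ has a gradient of norm at most $2\sup|\nabla F|\sup\|\nabla^2F\|$. Hence \eqref{eq:poinc} gives $\E|\tau-\nu|\le C_fn^{-1/2}$.

Now apply \eqref{eq:cov} to the real and imaginary parts of $G=e^{\ii\theta F}$. Since $\E F(\xi)=0$,
\[
\phi'(\theta)=\ii\,\E\big[F(\xi)e^{\ii\theta F(\xi)}\big]=-\theta\,\E\big[\tau e^{\ii\theta F(\xi)}\big].
\]
So $|\phi'(\theta)+\theta\nu\phi(\theta)|\le\E|\tau-\nu|$ for $0\le\theta\le1$, and
\[
|\Delta_n(f)|=\big|\phi(1)-e^{-\nu/2}\big|=\bigg|\int_0^1e^{\nu(\theta^2-1)/2}\big(\phi'(\theta)+\theta\nu\phi(\theta)\big)\,d\theta\bigg|\le C_fn^{-1/2}.\qedhere
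\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}
Let $V_n=(W_n(f_{1,1}),\dots,W_n(f_{K,K}))'$, whose covariance matrix is $\bA_n$. For $a\in\R^K$ we have $a'V_n=W_n(f_a)$, where $f_a=\sum_{k\le K}a_kf_{k,k}$ is even. Lemma \ref{lem:var} therefore gives $\bSig\preceq\bA_n\preceq\kappa^2\bSig$.

We check that $\bSig$ is positive definite much as in \cite[\S B.3.1]{LW}. If $a'\bSig a=0$, then $f_a$ is almost surely a constant $c$. Setting $a_t=0$ for $t>K$, we get $\sum_t(a_t-c)t^{-2}x_t^2=0$ almost surely. This sum has variance $2\sum_t(a_t-c)^2t^{-4}$, so $a_t=c$ for all $t$. Hence $c=0$ and $a=\boldsymbol0$.

Let $L_n=\sqrt n\,(\hla_1/n-\mu_1,\dots,\hla_K/n-\mu_K)'$. Assumption \ref{ap:dim} forces $T\to\infty$, and Proposition \ref{pro:lin} gives
\[
\E|L_n-V_n|\le C_K\bigg(\frac1{\sqrt n}+\frac{\sqrt n\log T}{T}\bigg)\longrightarrow0 .
\]
By the bounds on $\bA_n$, every subsequence has a further subsequence along which $\bA_n$ converges to a positive definite matrix $\bA$. Along it, Lemma \ref{lem:clt} gives $\E e^{\ii a'V_n}\to e^{-a'\bA a/2}$ for every $a\in\R^K$. So $V_n$, and hence $L_n$, converges in distribution to $\cN(\boldsymbol0,\bA)$. By Slutsky's lemma, along the same subsequence,
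\[
\bA_n^{-1/2}L_n\overset{d}{\longrightarrow}\cN(\boldsymbol0,\bI_K),\qquad(\bA_n)_{k,k}^{-1/2}(L_n)_k\overset{d}{\longrightarrow}\cN(0,1).
\]
These limits do not depend on the subsequence, so both hold along the full sequence. \qed

\end{document}
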